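\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Hn}{\mathbf{H}_0}
\newcommand{\Ha}{\mathbf{H}_1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Testing for constancy in general causal time series\\ without a parametric model: the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We study real time series whose conditional law depends on the infinite past in a contracting way, with Lipschitz coefficients $O(j^{-\ell})$ for some $\ell>1$, under a moment condition of order $r>1$. No parametric form is assumed. The size of a change is the mean Wasserstein distance between the two conditional laws. We prove that the smallest change which can be detected uniformly over this class, between two regimes of length $L$ with $(\log n)^2\le L\le n/2$, is of order $(\log L)^{-\ell}$. One test attains this rate for all $\ell$ and $L$, for any number of changes and without stationarity. For two regimes of length $n/2$, the lower bound holds even if the innovation law is known, near every affine model interior to the class which has non-degenerate innovations and a volatility bounded away from zero. The minimax risk for forecasting the law of the next observation is also of order $(\log n)^{-\ell}$, while Markov models of order $O(\log n)$ cannot approximate the class better than $(\log n)^{1/2-\ell}$. The rates are sharp up to constant factors. The procedures are theoretical and are not meant to be computed.

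\section{Introduction}

A test for change is normally applied before any model has been validated. Yet most tests for time series take the model as given and only ask whether its parameter has moved. Lee {\it et al.} \cite{Lee} compared estimators computed on subsamples, and Berkes {\it et al.} \cite{BHK} used quasi-likelihood scores in GARCH models. Kengne \cite{Kengne} dealt with the affine causal models of Bardet and Wintenberger \cite{BW},
\begin{equation}\label{affine}
X_t=f(X_{t-1},X_{t-2},\ldots)+M(X_{t-1},X_{t-2},\ldots)\,\xi_t .
\end{equation}
In his work $(f,M)$ lies in a known smooth finite-dimensional family, the Lipschitz coefficient at lag $j$ is $O(j^{-\ell})$ with $\ell>2$, and fourth moments exist. He formulated an alternative with any number of changes, pointed out that stationarity fails after the first of them, and proved consistency against one change. Bardet {\it et al.} \cite{BKW} estimated multiple breaks in the same parametric setting. Diop and Kengne \cite{DK} tested for an epidemic change when $\ell>3/2$.

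Nonparametric procedures usually look at a fixed number of lags. For instance, Ben Hariz {\it et al.} \cite{BWZ} dated a change in the marginal law, and Mohr and Neumeyer \cite{MN} tested a volatility function of finitely many covariates. Some restriction on the memory is unavoidable, since Ryabko \cite{Ryabko} showed that no procedure decides consistently whether two stationary ergodic samples have the same law. The Lipschitz condition which gives (\ref{affine}) a solution is such a restriction. We determine which changes can be detected when the parametric family is dropped and this condition is kept.

We work with the chains with infinite memory of Doukhan and Wintenberger \cite{DW}, written through their conditional quantile functions. Let $(U_t)_{t\in\Z}$ be independent and uniform on $(0,1)$, and let $\bX_t=(X_t,X_{t-1},\ldots)$. We observe $X_1,\ldots,X_n$, where
\begin{equation}\label{model}
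X_t=F_t(\bX_{t-1},U_t),\qquad F_t\in\cF,\qquad 1\le t\le n .
\end{equation}
The class $\cF$ is defined in Section 2 by a contraction condition with coefficients $O(j^{-\ell})$, $\ell>1$, and a moment condition of order $r>1$. For $F,F'\in\cF$, let $d(F,F')$ be the mean Wasserstein distance between their conditional laws. In model (\ref{affine}) with a given non-degenerate innovation law, it is equivalent to $\E|f-f'|+\E|M-M'|$. The hypotheses are:
\begin{itemize}
\item[] $\Hn$: $F_1=\cdots=F_n$;
\item[] $\Ha(L,\Delta)$: there are two intervals of $\{1,\ldots,n\}$, each of length at least $L$, on which $F_t$ is equal to $F$ and to $F'$ respectively, and $d(F,F')\ge\Delta$.
\end{itemize}
Outside these two intervals the model may change at every step.

Our main result is that, for $(\log n)^2\le L\le n/2$, the detection boundary is
\[
\Delta\asymp(\log L)^{-\ell}.
\]
Thus the sample size needed to detect every change of size $\Delta$ at mid-sample lies between $\exp(c\Delta^{-1/\ell})$ and $\exp(C\Delta^{-1/\ell})$. We also show that $(\log n)^{-\ell}$ is the minimax rate for forecasting the law of $X_{n+1}$. To our knowledge neither rate was known.

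Logarithmic rates are familiar when there are infinitely many regressors. Hong and Linton \cite{HL} obtained them for kernel estimators, and Mas \cite{Mas} proved pointwise lower bounds for functional data. The exponent found here is not the one given by the usual argument. That argument keeps $p\asymp\log n$ lags, because longer patterns do not recur in the sample, and discards the others (see Csisz\'ar and Talata \cite{CT} for finite alphabets). The bound on its bias is $\sum_{j>p}j^{-\ell}\asymp(\log n)^{1-\ell}$. The true rate is the size of a single coefficient at lag $\log n$. The reason is that the remote lags need not be discarded. It suffices to discard the interactions between about $p$ or more of them. Such an interaction counts against the Lipschitz coefficient of each of its variables, and this divides the bias by $p$.

Approximation by low-order interactions under a product measure comes from learning theory, see Linial {\it et al.} \cite{LMN}. The closest work we know of is that of Bizeul and Klartag \cite{BK}, who used polynomial approximation to obtain entropy and minimax bounds for Lipschitz regression on independent high-dimensional data with a fixed log-concave design. In a time series the design is not a product measure, and it is generated by the very function which is unknown. We therefore approximate the stationary solution as a function of the binary digits of the $U_t$, with influences in the spirit of Wu's dependence measure \cite{Wu}. The contraction then converts this into an approximation of the model. The resulting finite dictionary is used through a minimum distance device going back to Yatracos \cite{Yatracos}. The lower bound combines the ball carving of Charikar {\it et al.} \cite{Charikar} with a collision argument of the kind used in distribution testing \cite{Paninski}.

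Section 2 contains the assumptions, examples and the construction of the statistic. The results on testing are stated in Section 3 and those on forecasting in Section 4. All proofs are in Section 5.

\section{Assumptions and test statistics}

\subsection{Assumptions on the class of models}

A {\it model} is a measurable function $F(x,u)$ of a past $x=(x_1,x_2,\ldots)$ and of $u\in(0,1)$, non-decreasing in $u$. We write $F(x)$ for the quantile function $F(x,\cdot)$. For two quantile functions,
\[
W(q,q')=\int_0^1|q(u)-q'(u)|\,du
\]
is the Wasserstein distance of order one between the two laws. It is also the $L^1(\R)$ distance between their distribution functions. We write $\|\cdot\|_r$ for the $L^r$ norm, $[y]_c=\max(-c,\min(c,y))$ and $\log^+=\max(\log,0)$.

Fix $\ell>1$, $A>0$, $a\in(0,1)$ and $r>1$.

\medskip
\noindent{\bf Class $\cF=\cF(\ell,A,a,r)$.} {\it A model $F$ belongs to $\cF$ if there are coefficients $0\le\alpha_j\le Aj^{-\ell}$ with $\sum_j\alpha_j\le a$ such that}
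\begin{align}
W\big(F(x),F(y)\big)&\le\sum_{j\ge1}\alpha_j|x_j-y_j|,\label{lip}\\
\|F(x)\|_r&\le A+\sum_{j\ge1}\alpha_j|x_j| .\label{mom}
\end{align}
Here $x$ and $y$ range over the sequences with $\sum_jj^{-\ell}|x_j|<\infty$. All the random pasts below have this property almost surely.

\medskip
Put $B=A/(1-a)$. In (\ref{model}) we assume only that the unobserved past $(X_t)_{t\le0}$ is independent of $(U_t)_{t\ge1}$ and that $\sup_{t\le0}\|X_t\|_r\le B$. By (\ref{mom}) and induction, $\|X_t\|_r\le B$ for every $t\le n$. The word ``uniformly'' refers to all such pasts and all sequences $F_1,\ldots,F_n\in\cF$ allowed by the statement in which it occurs.

For an integrable function $g$ of $(U_0,U_{-1},\ldots)$, put $g_t=g(U_t,U_{t-1},\ldots)$ and
\[
\Gamma_Fg=F\big((g_{-1},g_{-2},\ldots),U_0\big).
\]
By (\ref{lip}), $\|\Gamma_Fg-\Gamma_Fg'\|_1\le a\|g-g'\|_1$. By (\ref{mom}), $\Gamma_F$ preserves the set $\{\|g\|_r\le B\}$, which is closed in $L^1$. So $\Gamma_F$ has a unique fixed point $G_F$, and $\|G_F\|_r\le B$. The process $X^F_t=G_F(U_t,U_{t-1},\ldots)$ is the stationary solution of \cite{DW}. For $F\in\cF$ and any model $H$, define
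\[
d(F,H)=\E\,W\big(F(\bX^F_{-1}),H(\bX^F_{-1})\big)=\|G_F-\Gamma_HG_F\|_1 .
\]
Let $F,F'\in\cF$, and let $H$ satisfy (\ref{lip}) with coefficients of sum at most $\rho$. The triangle inequality gives
\begin{equation}\label{tri}
(1-\rho)\|G_F-G_{F'}\|_1\le d(F,H)+d(F',H),\qquad d(F,F')\le2\|G_F-G_{F'}\|_1 .
\end{equation}
Taking $H=F'$ shows that $d(F,F')$ and $d(F',F)$ agree up to a constant factor. They vanish exactly when the two stationary solutions have the same law.

\subsection{Examples}

\begin{enumerate}
\item {\it Affine models.} Let $q$ be the quantile function of $\xi_0$ and let $M\ge0$. Model (\ref{affine}) corresponds to $F(x,u)=f(x)+M(x)q(u)$. If $f$ and $M$ have Lipschitz coefficients $\alpha_j(f)$ and $\alpha_j(M)$, one can take $\alpha_j=\alpha_j(f)+\|\xi_0\|_r\,\alpha_j(M)$. The inequality $\sum_j\alpha_j<1$ is then the condition $\theta\in\Theta(r)$ of \cite{BW,Kengne}. With $\alpha_j=O(j^{-\ell})$, this covers linear and nonlinear AR($\infty$) models and TARCH($\infty$) models. For two models with the same non-degenerate innovation law,
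\[
d(F,F')=\E\big|(f-f')(\bX^F_{-1})+(M-M')(\bX^F_{-1})\,\xi_0\big| .
\]
This is equivalent to $\E|f-f'|+\E|M-M'|$, because $(s,t)\mapsto\E|s+t\xi_0|$ is a norm on $\R^2$.

\item {\it ARCH-type models.} Let $X_t=h(\bX_{t-1})^{1/2}\xi_t$ with $|h(x)-h(y)|\le\sum_j\alpha_j(h)|x_j^2-y_j^2|$. The signed squares $X_t|X_t|$ follow an affine model with innovations $\xi_t|\xi_t|$ and coefficients $\alpha_j=\|\xi_0\|_{2r}^2\,\alpha_j(h)$. This covers ARCH($\infty$) and GARCH models for which $\sum_j\alpha_j<1$ and $\alpha_j=O(j^{-\ell})$.

\item {\it Counts and binary series.} Let the conditional law be Poisson or Bernoulli with mean $f(\bX_{t-1})$. In both families $W$ is the absolute difference of the means, and the $L^2$ norm exceeds the mean by at most $1/2$. So one can take $r=2$ and $\alpha_j=\alpha_j(f)$.
\end{enumerate}

\subsection{Test statistics}

Nothing in this subsection depends on $\ell$, $A$, $a$ or $r$. For a block length $m\ge16$, put
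\[
p=\frac{\log m}{24},\qquad N=\lceil m^{1/4}\rceil,\qquad T=T_m=\big\lceil e^{\sqrt{\log m}}\big\rceil .
\]
We have $4N\le m$. We shall often use that $T$ grows faster than every power of $\log m$ and more slowly than every power of $m$.

\medskip
\noindent{\bf The dictionary.} For $j,k\ge1$, let $\zeta_{j,k}$ be $1$ or $-1$ according as the $k$-th binary digit of $U_{1-j}$ is $0$ or $1$. For a finite set $S$ of pairs $(j,k)$, put $\zeta_S=\prod_{(j,k)\in S}\zeta_{j,k}$. These products form an orthonormal basis of the square integrable functions of $(U_0,U_{-1},\ldots)$. Define
\[
w_{j,k}=\log^+\frac{jk^2}{p},\qquad w(S)=\sum_{(j,k)\in S}w_{j,k},\qquad\mathcal S=\{S:\ w(S)\le p\},\qquad D=|\mathcal S| .
\]
Lemma \ref{approx} shows that $D\le m^{1/4}$. Let $\mathcal P$ be the set of the sums $\sum_{S\in\mathcal S}c_S\zeta_S$ whose coefficients are multiples of $1/(TD)$ in $[-1,1]$. Let $\mathcal G_m$ be the set of the functions
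\[
g=-T+\frac1T\sum_{i=1}^{2T^2}\one\{P_i>1/2\},\qquad P_1,\ldots,P_{2T^2}\in\mathcal P .
\]
Let $\mathcal B_m(\rho)$ be the set of the models which take values in $[-T,T]$, depend on the past through $x_1,\ldots,x_N$ only, and satisfy (\ref{lip}) with coefficients of sum at most $\rho$. For each $g\in\mathcal G_m$ and $i\in\{1,\ldots,T\}$, choose $H_{g,i}\in\mathcal B_m(i/T)$ such that
\begin{equation}\label{choice}
\|g-\Gamma_{H_{g,i}}g\|_1\le\inf_{H\in\mathcal B_m(i/T)}\|g-\Gamma_Hg\|_1+\frac1T .
\end{equation}
The dictionary $\cD_m$ is the set of all the $H_{g,i}$. It is finite and does not depend on the data.

\medskip
\noindent{\bf The scores.} Let $\chi$ be the distribution function of the uniform law on $[0,1/T]$. For a model $H$, the function $R_H(x,y)=\int_0^1\chi(y-H(x,u))\,du$ is a smoothed conditional distribution function. For $H,H'\in\cD_m$, put
\[
\phi_{H,H'}(z,x)=\int_\R\big[T^2\big(R_{H'}(x,y)-R_H(x,y)\big)\big]_1\,\big(\chi(y-z)-R_H(x,y)\big)\,dy .
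\]
This is a residual of the observation $z$ under $H$, taken in the direction of $H'$. An {\it $m$-block} is an interval $\{b+1,\ldots,b+m\}\subset\{1,\ldots,n\}$ where $b$ is a multiple of $m$. We identify it with $b$, and attach to it the vector $\widehat\mu_{m,b}$ with coordinates
\[
\widehat\mu_{m,b}(H,H')=\frac1{m-2N}\sum_{t=b+2N+1}^{b+m}\phi_{H,H'}(X_t,\bX_{t-1}),\qquad H,H'\in\cD_m .
\]
This vector uses only the observations of the block. Its stationary counterpart is $\mu_{m,F}(H,H')=\E\,\phi_{H,H'}(X^F_0,\bX^F_{-1})$. We compare such vectors in the maximum norm $\|\cdot\|_\infty$.

\medskip
\noindent{\bf The statistic.} With heavy tails, one large observation can disturb many of the following blocks. To screen them out, put
\[
\lambda_i=\frac1{i\log^2(i+1)},\qquad V_b=\sum_{i=1}^b\lambda_i|X_{b+1-i}|,
\]
and call the $m$-block $b$ {\it calm} if $V_b\le T_m$. Let $J=\lceil\log n\rceil$ and $m_n=\max(16,\lceil\sqrt{\log n}\,\rceil)$. An {\it $m$-cluster} is a set of $J$ calm blocks taken among $2J$ consecutive $m$-blocks. For an interval $I\subset\{1,\ldots,n\}$, define
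\[
\widehat Q_n(I)=\max_{m_n\le m\le n}\ \max_{\mathcal K,\mathcal K'}\ \min_{b\in\mathcal K,\ b'\in\mathcal K'}\ T_m\,\|\widehat\mu_{m,b}-\widehat\mu_{m,b'}\|_\infty .
\]
Here $\mathcal K$ and $\mathcal K'$ range over the $m$-clusters contained in $I$, and an empty maximum is zero. The test statistic is $\widehat Q_n=\widehat Q_n(\{1,\ldots,n\})$, and we reject $\Hn$ when $\widehat Q_n>2$.

\begin{rem}
The dictionary is far too large to be enumerated, so we report no simulations. Its purpose is to identify the statistical limit. We do not know whether this limit can be reached in polynomial time.
\end{rem}

\section{Asymptotic results}

Unless otherwise stated, constants and the meaning of ``large'' depend only on $(\ell,A,a,r)$.

\subsection{Approximation by the dictionary}

All the upper bounds rest on the following result.

\begin{Theo}\label{dict}
There is a constant $C_0$ such that, for all large $m$, $\log|\cD_m|\le m^{1/3}$ and every $F\in\cF$ satisfies
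\[
d(F,H)\le\eps_m:=C_0(\log m)^{-\ell}\qquad\text{for some }H\in\cD_m\cap\mathcal B_m\big((1+a)/2\big).
\]
\end{Theo}

\subsection{Asymptotics under the null hypothesis}

\begin{Theo}\label{null}
Under (\ref{model}), with probability tending to one uniformly, $\widehat Q_n(I)\le2$ for all the intervals $I$ on which $F_t$ is constant. In particular $\sup_{\Hn}\PP(\widehat Q_n>2)\to0$.
\end{Theo}

\subsection{Asymptotics under the alternative}

\begin{Theo}\label{power}
There is a constant $C_1$ such that
\[
\inf_{(\log n)^2\le L\le n/2}\ \ \inf_{\Ha(L,\,C_1(\log L)^{-\ell})}\PP\big(\widehat Q_n>2\big)\longrightarrow1 .
\]
The same holds for $\widehat Q_n(I)$ if $I$ contains the two intervals of the alternative.
\end{Theo}

In particular, a fixed change with $d(F,F')>0$ is detected as soon as both regimes last $(\log n)^2$ steps. This applies to the multiple-change alternative of \cite{Kengne} with regimes of that length, and the parametric family need not be known.

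The changes can also be counted and located by collecting significant intervals, as Fryzlewicz \cite{Fryz} does in linear models. Call $I$ {\it flagged} if $\widehat Q_n(I)>2$. Let $\widehat K$ be the largest number of disjoint flagged intervals. Among the families of $\widehat K$ such intervals, select one whose longest member is as short as possible.

\begin{cor}\label{count}
Fix $K\ge0$, and let $L\ge(\log n)^2$ be an integer. Suppose that $(F_t)$ has exactly $K$ changes, that each regime has length at least $2L$, and that consecutive models are at distance at least $C_1(\log L)^{-\ell}$. Then, with probability tending to one uniformly, $\widehat K=K$ and each selected interval has length at most $2L$ and contains exactly one change.
\end{cor}

\subsection{Optimality}

The {\it risk} of a test is the sum of its largest rejection probability under the null hypothesis and its largest acceptance probability under the alternative. A test which ignores the data has risk one. For the local lower bound we use the following assumption.

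\medskip
\noindent{\bf Assumption R.} {\it The model $F_*(x,u)=f_*(x)+M_*(x)q(u)$ belongs to $\cF(\ell,A_*,a_*,r)$ for some $A_*<A$ and $a_*<a$. Its innovation law is non-degenerate, and $\inf_xM_*(x)>0$.}

\medskip
Choose either $v=1$ or $v=q$. Let $\mathcal N_n$ be the set of the models of $\cF$ of the form $F_*(x,u)+\psi(x)v(u)$ with $\sup|\psi|\le1/\log n$. In $\mathcal N_n$ the innovation law is known. Only $f$ is unknown if $v=1$, and only $M$ is unknown if $v=q$.

\begin{Theo}\label{lower}
(i) There is $c_1>0$ with the following property. If the integers $L_n\le n/2$ tend to infinity, the risks of any sequence of tests of $\Hn$ against $\Ha(L_n,c_1(\log L_n)^{-\ell})$ have lower limit at least one.

(ii) Under Assumption R there is $c_2>0$, depending also on $F_*$, such that the same conclusion holds against $\Ha(\lfloor n/2\rfloor,c_2(\log n)^{-\ell})$ when all the $F_t$ are known to lie in $\mathcal N_n$ and a change can only occur just after time $\lfloor n/2\rfloor$. If the innovations are Gaussian, this remains true when the past is required to be the stationary solution of $F_1$.
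\end{Theo}

Theorems \ref{null}, \ref{power} and \ref{lower}(i) give the detection boundary announced in the introduction. Part (ii) shows that, for regimes of length $n/2$, this boundary is not caused by the unknown innovation law, the unknown date or the lack of stationarity. We do not identify the best constants.

\section{Application to forecasting}

Suppose that $F_1=\cdots=F_n=F$, and take $m=\lfloor n/2\rfloor$. From the first half of the sample, define
\[
\widehat F_n\in\operatorname*{argmin}_{H\in\cD_m}\ \max_{H'\in\cD_m}|\widehat\mu_{m,0}(H,H')| ,
\]
ties being broken in a fixed order. The law of the next observation given the whole past is $F(\bX_n)$. We forecast it by $\widehat F_n(\bX_n)$, which involves observed values only.

\begin{Theo}\label{forecast}
(i) There is a constant $C_2$ such that, for large $n$ and uniformly under $\Hn$,
\[
\E\,d(F,\widehat F_n)+\E\,W\big(\widehat F_n(\bX_n),F(\bX_n)\big)\le C_2(\log n)^{-\ell}.
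\]
(ii) Under Assumption R there are $c_3>0$ and $n_0$, depending also on $F_*$, such that for $n\ge n_0$ every quantile function $\widetilde q$ computed from $X_1,\ldots,X_n$ satisfies
\[
\sup\ \E\,W\big(\widetilde q,F(\bX_n)\big)\ge c_3(\log n)^{-\ell},
\]
where the supremum is over $F\in\mathcal N_n$ and over the pasts. If the innovations are Gaussian, the past may be required to be the stationary solution of $F$.
\end{Theo}

Since $W$ dominates the difference of the means, part (i) also bounds the error made on the conditional mean.

\begin{rem}
No Markov model of logarithmic order achieves this accuracy. Take $X_t=c\sum_jj^{-\ell}X_{t-j}+c\,\xi_t$ with standard Gaussian $\xi_t$ and $c>0$ so small that this model $F$ is in $\cF$. Its spectral density is at least $c^2/(8\pi)$, so $\mathrm{Var}(\sum_ju_jX^F_{-j})\ge(c^2/4)\sum_ju_j^2$. Given the last $k$ values, $f(\bX^F_{-1})$ is therefore Gaussian with variance at least $(c^4/4)\sum_{j>k}j^{-2\ell}$. Hence $d(F,H)\ge c'k^{1/2-\ell}$ for every model $H$ which uses only the last $k$ values. For $k=O(\log n)$ this exceeds the rate of Theorem \ref{forecast} by a factor of order $\sqrt{\log n}$.
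\end{rem}

\section{Proofs of the main results}

The letter $C$ denotes constants which may vary from line to line. Put $\cA_t=\sigma(X_s,\ s\le t)$ and $V^-=\sum_{i\ge1}\lambda_i|X_{1-i}|$. Since $(\lambda_i)$ is decreasing and summable,
\begin{equation}\label{V}
\sum_{i\ge1}\lambda_i|X_{b+1-i}|\le V_b+V^-,\qquad\E V_b+\E V^-\le C .
\end{equation}

\subsection{Some preliminary results}

\begin{lem}\label{forget}
Let $F\in\cF$. Let $X$ and $X'$ take deterministic values up to time $b$, and then follow $F$ with the same variables $U_t$. For $t>b$,
\[
\E|X_t-X'_t|\le C\sum_{s\le b}(t-s)^{-\ell}|X_s-X'_s| .
\]
If the values up to time $b$ are random, independent of $(U_t)_{t>b}$ and bounded by $B$ in $L^1$, then $\E|X_t-X'_t|\le C(t-b)^{1-\ell}$.
\end{lem}

\begin{proof}
Put $\delta_j=0$ for $j<0$, $\delta_0=1$, and $\delta_j=\sum_i\alpha_i\delta_{j-i}$ for $j\ge1$. The inequality
\[
\E|X_t-X'_t|\le\sum_{s\le b}\delta_{t-s}|X_s-X'_s|
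\]
is clear for $t\le b$. It extends to $t>b$ by (\ref{lip}) and induction. For $j\ge1$,
\[
\delta_j=\sum_{k\ge1}\ \sum_{i_1+\cdots+i_k=j}\alpha_{i_1}\cdots\alpha_{i_k}\le\sum_{k\ge1}k\,A(j/k)^{-\ell}a^{k-1}\le Cj^{-\ell},
\]
because one of the $k$ indices is at least $j/k$. This proves the first claim. The second follows by conditioning.
\end{proof}

For a function $g$ of $(U_0,U_{-1},\ldots)$, let $g^{j,k}$ be its value after the $k$-th digit of $U_{1-j}$ has been flipped. Put $\Inf_{j,k}(g)=\|g-g^{j,k}\|_1$.

\begin{lem}\label{influence}
For every $F\in\cF$, $\ \sum_{j,k}w_{j,k}\,\Inf_{j,k}(G_F)\le Cp^{1-\ell}$.
\end{lem}

\begin{proof}
Let $h=2^{-k}$ and $\gamma=1-1/r$. Flipping the $k$-th digit exchanges each $u$ whose digit is $0$ with $u+h$. For a non-decreasing function $q$ on $(0,1)$, the resulting change in $L^1$ is thus at most
\[
2\int_0^{1-h}\big(q(u+h)-q(u)\big)\,du=2\int_{1-h}^1q-2\int_0^hq\le4h^\gamma\|q\|_r ,
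\]
by H\"older's inequality. Now flip this digit in $U_{1-j}$. The stationary solution is unchanged before time $1-j$. At that time it changes by at most $4B2^{-\gamma k}$ in $L^1$, by (\ref{mom}). If $j\ge2$, apply Lemma \ref{forget} conditionally on $(U_s)_{s\le1-j}$. For all $j,k\ge1$ we obtain
\[
\Inf_{j,k}(G_F)\le Cj^{-\ell}2^{-\gamma k}.
\]
Next, $\sum_{j>y}j^{-\ell}\le Cy^{1-\ell}$ for all $y>0$. Hence, for every $c>0$,
\[
\sum_{j\ge1}j^{-\ell}\log^+(j/c)=\int_c^\infty\sum_{j>y}j^{-\ell}\,\frac{dy}y\le Cc^{1-\ell}.
\]
With $c=p/k^2$, the sum in the lemma is at most $Cp^{1-\ell}\sum_kk^{2\ell-2}2^{-\gamma k}$.
\end{proof}

Only $L^1$ influences are available, whereas orthogonal expansions require $L^2$. The next proof passes through level sets, for which the two notions coincide.

\begin{lem}\label{approx}
We have $D\le m^{1/4}$, and $\log|\cD_m|\le m^{1/3}$ for large $m$. For every $F\in\cF$ there is $g\in\mathcal G_m$ with $\|G_F-g\|_1\le C(\log m)^{-\ell}$.
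\end{lem}

\begin{proof}
For $c>0$, $\sum_{j\ge1}\min(1,c^2/j^2)\le\int_0^\infty\min(1,c^2/y^2)\,dy=2c$. Hence $\sum_{j,k}e^{-2w_{j,k}}\le\sum_k2p/k^2\le4p$, and
\[
D\le\sum_Se^{2p-2w(S)}=e^{2p}\prod_{j,k}\big(1+e^{-2w_{j,k}}\big)\le e^{6p}=m^{1/4}.
\]
It follows that $\log|\cD_m|\le\log T+2T^2D\log(2TD+1)\le m^{1/3}$ for large $m$.

Write $G=G_F$. For $y\in\R$, expand $\one\{G>y\}=\sum_Sc_S(y)\zeta_S$, and put $\tau(y)=\sum_{S\notin\mathcal S}c_S(y)^2$. The absolute value of a difference of indicators equals its square, so Parseval's identity gives
\[
\Inf_{j,k}(\one\{G>y\})=4\sum_{S\ni(j,k)}c_S(y)^2 .
\]
Since $w(S)>p$ outside $\mathcal S$,
\[
\tau(y)\le\frac1p\sum_Sw(S)c_S(y)^2=\frac1{4p}\sum_{j,k}w_{j,k}\,\Inf_{j,k}(\one\{G>y\}).
\]
Moreover $\int|\one\{G>y\}-\one\{G^{j,k}>y\}|\,dy=|G-G^{j,k}|$. Integrating in $y$ and using Lemma \ref{influence}, we get
\begin{equation}\label{tau}
\int_\R\tau(y)\,dy\le Cp^{-\ell}.
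\end{equation}

Cut $[-T,T)$ into $2T^2$ intervals of length $1/T$. In the $i$-th one, choose $y_i$ such that $\tau(y_i)$ is at most the average of $\tau$ over this interval. The function
\[
G^\circ=-T+\frac1T\sum_i\one\{G>y_i\}
\]
is within $1/T$ of $[G]_T$, and $\|G-[G]_T\|_1\le B^rT^{1-r}$. Let $P_i\in\mathcal P$ be obtained by rounding the coefficients $c_S(y_i)$, $S\in\mathcal S$, towards zero. Then $\|\one\{G>y_i\}-P_i\|_2^2\le\tau(y_i)+T^{-2}$. Wherever $\one\{P_i>1/2\}\ne\one\{G>y_i\}$, we have $|\one\{G>y_i\}-P_i|\ge1/2$. This event therefore has probability at most $4\tau(y_i)+4T^{-2}$. The element $g\in\mathcal G_m$ built on the $P_i$ satisfies
\[
\|G-g\|_1\le B^rT^{1-r}+\frac1T+4\int_\R\tau(y)\,dy+\frac8T ,
\]
and (\ref{tau}) completes the proof.
\end{proof}

\begin{lem}\label{scores}
Let $H,H'\in\cD_m$ and $\phi=\phi_{H,H'}$. Then $|\phi|\le3T$, and
\begin{equation}\label{philip}
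|\phi(z,x)-\phi(z',x')|\le\beta_0|z-z'|+\sum_{j=1}^N\beta_j|x_j-x'_j|
\end{equation}
for some non-negative $\beta_j$ with $\sum_{j=0}^N\beta_j\le4T^2$. For every $F\in\cF$,
\begin{equation}\label{means}
|\mu_{m,F}(H,H')|\le d(F,H),\qquad\mu_{m,F}(H,H')\ge d(F,H)-2d(F,H')-4/T .
\end{equation}
\end{lem}

\begin{proof}
Convolution with the uniform law on $[0,1/T]$ does not increase $W$, and it moves each law by $1/(2T)$. So, for any two models $\Phi$ and $\Phi'$,
\begin{equation}\label{smooth}
W\big(\Phi(x),\Phi'(x')\big)-\frac1T\le\int|R_\Phi(x,y)-R_{\Phi'}(x',y)|\,dy\le W\big(\Phi(x),\Phi'(x')\big).
\end{equation}
Let $s(x,y)=[T^2(R_{H'}(x,y)-R_H(x,y))]_1$. It vanishes for $y$ outside $[-T,T+1/T]$, an interval of length at most $3T$. This gives $|\phi|\le3T$. Both factors in the definition of $\phi$ are bounded by one, so by (\ref{smooth}) the left side of (\ref{philip}) is at most
\[
|z-z'|+(T^2+1)\,W\big(H(x),H(x')\big)+T^2\,W\big(H'(x),H'(x')\big).
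\]
This proves (\ref{philip}).

Conditioning on $\bX^F_{-1}$, at which all the functions below are evaluated, we have
\[
\mu_{m,F}(H,H')=\E\int s\,(R_F-R_H)\,dy=\E\int s\,(R_{H'}-R_H)\,dy+\E\int s\,(R_F-R_{H'})\,dy .
\]
The first expression and (\ref{smooth}) give the first bound in (\ref{means}). In the second expression, the last term is at least $-d(F,H')$. Since $t\,[T^2t]_1\ge|t|-T^{-2}$ for all real $t$, the other term is at least $\E\,W(H,H')-4/T$. Finally $\E\,W(H,H')\ge d(F,H)-d(F,H')$.
\end{proof}

\begin{lem}\label{block}
Let $\kappa=\min(\ell-1,1)/10$, and let $m$ be large. If $F_t=F$ on the $m$-block $b$, then
\[
\E\big[\,\|\widehat\mu_{m,b}-\mu_{m,F}\|_\infty\ \big|\ \cA_b\big]\le Cm^{-\kappa}(1+V_b+V^-).
\]
\end{lem}

\begin{proof}
Let $X'_t$ be the value at time $t$ of the process which is zero up to time $t-N$ and then follows $F$. It is a fixed function of $U_{t-N+1},\ldots,U_t$. Let $X^0$ be the process which is zero up to time $b$ and then follows $F$. Take $b+N<t\le b+m$. By Lemma \ref{forget},
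\[
\E|X^0_t-X'_t|+\E|X^F_t-X'_t|\le CN^{1-\ell},\qquad\E\big[|X_t-X^0_t|\ \big|\ \cA_b\big]\le C\sum_{i\ge1}(N+i)^{-\ell}|X_{b+1-i}| .
\]
The pair $(X^0_t,X'_t)$ is independent of $\cA_b$. Also $(N+i)^{-\ell}\le N^{-(\ell-1)/2}i^{-(\ell+1)/2}\le CN^{-(\ell-1)/2}\lambda_i$. By (\ref{V}),
\begin{equation}\label{couple}
\E\big[|X_t-X'_t|\ \big|\ \cA_b\big]\le CN^{-(\ell-1)/2}(1+V_b+V^-).
\end{equation}
Let $\mu'$ be defined as $\widehat\mu_{m,b}$, with $X'$ in place of $X$. Summing (\ref{philip}) over $t$ gives, for all coordinates at once,
\begin{equation}\label{pathwise}
\|\widehat\mu_{m,b}-\mu'\|_\infty\le\frac{8T^2}m\sum_{t=b+N+1}^{b+m}|X_t-X'_t| .
\end{equation}
In the same way $\|\E\mu'-\mu_{m,F}\|_\infty\le CT^2N^{1-\ell}$.

The term of index $t$ in $\mu'$ depends only on $U_{t-2N+1},\ldots,U_t$. So $\mu'$ is independent of $\cA_b$, and the terms in one residue class modulo $2N$ are independent. They are bounded by $3T$. For a class with $k$ terms, Hoeffding's maximal inequality bounds the expected maximum norm of the centered sum by $3T\{2k\log(2|\cD_m|^2)\}^{1/2}$. Adding over the classes, with the Cauchy--Schwarz inequality and Lemma \ref{approx},
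\[
\E\|\mu'-\E\mu'\|_\infty\le CT\big(Nm^{1/3}/m\big)^{1/2}\le CTm^{-5/24}.
\]
Together with (\ref{couple}) and (\ref{pathwise}), this bounds the conditional expectation by
\[
CT^2\big(m^{-(\ell-1)/8}+m^{-5/24}\big)(1+V_b+V^-),
\]
which proves the lemma.
\end{proof}

The last lemma is used for the lower bounds. In $\R^p$, balls are closed and all distances refer to the norm $|z|_1=\sum_j|z_j|$. The construction is that of \cite{Charikar}.

\begin{lem}\label{cells}
Let $p\ge2$ be an integer, $\eta>0$, and $\pi$ a probability on $\R^p$. There are finitely many disjoint Borel sets $\mathcal C_i$, of diameter at most $2\eta p$, such that
\[
\pi\{z:\ \text{the ball of center $z$ and radius $\eta$ lies in some }\mathcal C_i\}\ge1/10 .
\]
\end{lem}

\begin{proof}
Take a bounded Borel set $E$ with $\pi(E)>9/10$, and a cube containing all the points within distance $\eta(p+1)$ of $E$. Draw $y_1,y_2,\ldots$ independently and uniformly in the cube. Let $\mathcal C_i$ be the ball of radius $\eta p$ around $y_i$, minus the balls of the same radius around $y_1,\ldots,y_{i-1}$.

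Fix $z\in E$. The first $y_i$ within distance $\eta(p+1)$ of $z$ is uniform in the ball of that radius. If it is within distance $\eta(p-1)$ of $z$, the ball of radius $\eta$ around $z$ lies in $\mathcal C_i$. This happens with probability $((p-1)/(p+1))^p\ge1/9$. By Fubini's theorem, for some realization the set in the statement has mass greater than $1/10$. Finitely many of the $\mathcal C_i$ already give mass at least $1/10$.
\end{proof}

\subsection{Proofs of Theorems \ref{dict}, \ref{null} and \ref{power} and of Corollary \ref{count}}

\begin{proof}[\bf Proof of Theorem \ref{dict}]
The bound on $|\cD_m|$ is in Lemma \ref{approx}. Let $F\in\cF$, let $g$ be given by that lemma, and put $i=\lceil aT\rceil$. For large $m$ we have $i/T\le(1+a)/2$. The model
\[
F^\circ(x,u)=\big[F\big((x_1,\ldots,x_N,0,0,\ldots),u\big)\big]_T
\]
belongs to $\mathcal B_m(i/T)$, and $d(F,F^\circ)\le B^rT^{1-r}+B\sum_{j>N}\alpha_j$. For each $H\in\mathcal B_m(1)$, the map $g'\mapsto\|g'-\Gamma_Hg'\|_1$ is $2$-Lipschitz on $L^1$, and its value at $G_F$ is $d(F,H)$. By (\ref{choice}),
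\[
d(F,H_{g,i})\le2\|G_F-g\|_1+\|g-\Gamma_{F^\circ}g\|_1+\frac1T\le4\|G_F-g\|_1+d(F,F^\circ)+\frac1T\le C_0(\log m)^{-\ell}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{null}]
The event $\Omega=\{V^-\le T_{m_n}\}$ belongs to $\cA_0$ and has probability at least $1-C/T_{m_n}$. Call an $m$-block $b$ {\it bad} if it is calm, $F_t$ has a constant value $F$ on it, and $\|\widehat\mu_{m,b}-\mu_{m,F}\|_\infty>1/T_m$. Being calm is an event of $\cA_b$, and being bad is an event of $\cA_{b+m}$. By Lemma \ref{block} and Markov's inequality, on $\Omega$,
\[
\PP(b\text{ is bad}\mid\cA_b)\le CT_m\,m^{-\kappa}(1+2T_m)\le e^{-5}
\]
for all $m\ge m_n$, once $n$ is large. By successive conditioning, the probability that $\Omega$ occurs and that $J$ given $m$-blocks are all bad is at most $e^{-5J}$.

There are at most $n$ values of $m$. For each of them there are at most $n4^J$ ways to take $J$ blocks among $2J$ consecutive ones. Since $n^24^Je^{-5J}\le1/n$, outside an event of probability $C/T_{m_n}+1/n$ every cluster contains a block which is not bad. In that case, suppose that $F_t=F$ on $I$. Each $m$-cluster in $I$ has a block whose vector is within $1/T_m$ of $\mu_{m,F}$. Hence $\widehat Q_n(I)\le2$.
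\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{power}]
Put $m=\lfloor L/(2J+1)\rfloor$. Since $\log n\le\sqrt L$, for large $n$ we have $m\ge\sqrt L/3\ge m_n$ and $\log m\ge(\log L)/3$. Each of the two intervals contains $2J$ consecutive $m$-blocks.

Let $H$ and $H'$ be the elements of $\cD_m$ that Theorem \ref{dict} associates with $F$ and $F'$. By (\ref{tri}) with $\rho=(1+a)/2$,
\[
d(F',H)\ge\frac{1-a}4\,d(F,F')-\eps_m .
\]
Apply the second bound of (\ref{means}) to $F'$ and the first one to $F$. This gives
\[
\|\mu_{m,F'}-\mu_{m,F}\|_\infty\ge d(F',H)-2d(F',H')-\frac4{T_m}-d(F,H)\ge\frac{1-a}4\,d(F,F')-4\eps_m-\frac4{T_m}.
\]
If $C_1$ is large enough, the right side exceeds $4/T_m$.

Consider one of the $2J$ blocks of the first interval. By (\ref{V}) and Lemma \ref{block}, the probability that it is not calm, or that its vector is farther than $1/T_m$ from $\mu_{m,F}$, is at most $C/T_m+CT_mm^{-\kappa}\le C/T_m$. By Markov's inequality, more than $J$ of the $2J$ blocks fail in this way with probability at most $C/T_m$. The same holds in the second interval with $F'$. So, with probability at least $1-C/T_{m_n}$, there are two clusters whose vectors are all within $1/T_m$ of $\mu_{m,F}$ and of $\mu_{m,F'}$ respectively. Every distance between a vector of the first and a vector of the second then exceeds $2/T_m$, and $\widehat Q_n(I)>2$.
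\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{count}]
Let the changes occur just after the times $t_1,\ldots,t_K$. An interval contains the $j$-th change if it contains $t_j$ and $t_j+1$. By Theorem \ref{null}, with probability tending to one every flagged interval contains a change, so $\widehat K\le K$. By Theorem \ref{power}, with probability tending to one the $K$ disjoint intervals $\{t_j-L+1,\ldots,t_j+L\}$ are all flagged. Then $\widehat K=K$ and the selected intervals have length at most $2L$. They are disjoint and each contains a change, so each contains exactly one.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

We build a family of perturbations of $F_*$ whose signs cannot be learned from $\Lambda$ observations. In this subsection $p$ denotes an integer of order $\log\Lambda$, and constants may also depend on $F_*$.

\medskip
\noindent{\bf Step 1: the perturbations.} Let $\underline M=\inf M_*$. The function $y\mapsto\E\exp(-\underline M|\xi_0-y|/2)$ is continuous and tends to zero at infinity. It is everywhere less than one, because $\xi_0$ is non-degenerate. Write its maximum as $e^{-3\eta}$ with $\eta>0$. Every affine model $F$ with the same innovation law and with $M\ge\underline M/2$ satisfies
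\begin{equation}\label{anti}
\sup_{x,y}\int_0^1e^{-|F(x,u)-y|}\,du\le e^{-3\eta}.
\end{equation}
For a large integer $\Lambda$, put
\[
p=\Big\lceil\frac{3\log\Lambda}\eta\Big\rceil,\qquad\eps=\frac{A-A_*}{2\|v\|_r}\,p^{-\ell}.
\]
For a process $X$, let $Z_t(X)=(X_{t-1},\ldots,X_{t-p})$. Apply Lemma \ref{cells} to the law of $Z_0(X^{F_*})$, and call the sets $\mathcal C_i$ cells. For a vector $\omega=(\omega_i)$ of signs, define on $\R^p$
\[
\psi_i(z)=\min\big(\eta,\mathrm{dist}(z,\R^p\setminus\mathcal C_i)\big),\qquad\psi=\sum_i\psi_i,\qquad\psi_\omega=\sum_i\omega_i\psi_i .
\]
Each $\psi_i$ is $1$-Lipschitz and vanishes outside $\mathcal C_i$. So $|\psi_\omega|=\psi\le\eta$, and $\psi$ and $\psi_\omega$ are $2$-Lipschitz. Moreover $\E\,\psi(Z_0(X^{F_*}))\ge\eta/10$. Put
\[
F_\omega(x,u)=F_*(x,u)+\eps\,\psi_\omega(x_1,\ldots,x_p)\,v(u).
\]
For large $\Lambda$ this is an affine model with $M\ge\underline M/2$. If $\alpha_j$ are the coefficients of $F_*$, it satisfies (\ref{lip}) with the coefficients
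\[
\alpha_j+2\eps\|v\|_r\one\{j\le p\}\le Aj^{-\ell}.
\]
Their sum is at most $a_*+Cp^{1-\ell}\le a$. Condition (\ref{mom}) holds because $A_*+\eps\eta\|v\|_r\le A$. Hence $F_\omega\in\cF$.

\medskip
\noindent{\bf Step 2: the perturbations are often active.} Let $X$ be a process bounded in $L^1$ such that, for all $t$, $U_t$ is independent of $(X_s,U_s)_{s<t}$ and
\begin{equation}\label{near}
\E|X_t-F_*(\bX_{t-1},U_t)|\le\eps\eta\|v\|_1 .
\end{equation}
Then $u=\sup_t\E|X_t-X^{F_*}_t|$ satisfies $u\le au+\eps\eta\|v\|_1$, so $u\le Cp^{-\ell}$. Since $\ell>1$, for large $\Lambda$,
\begin{equation}\label{active}
\E\,\psi(Z_t(X))\ge\frac\eta{10}-2pu\ge\frac\eta{20}.
\end{equation}

\medskip
\noindent{\bf Step 3: the signs look independent.} Fix a time $t_0$ and deterministic signs $s_t$ for $t_0<t\le t_0+\Lambda$. Let $\omega$ be uniformly distributed and independent of $(U_t)$. Up to time $t_0$, let $X$ be the stationary solution of a fixed model of $\cF$ which satisfies (\ref{anti}). For $t_0<t\le t_0+\Lambda$, let
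\[
X_t=F_{s_t\omega}(\bX_{t-1},U_t).
\]
Take $t_0<s<t\le t_0+\Lambda$. Given $\omega$, integrate out $X_{t-1},X_{t-2},\ldots,X_{t-p}$ in this order. By (\ref{anti}),
\[
\E\exp\big(-|Z_t(X)-Z_s(X)|_1\big)=\E\prod_{j=1}^pe^{-|X_{t-j}-X_{s-j}|}\le e^{-3\eta p}.
\]
The cells have diameter at most $2\eta p$. So $Z_s(X)$ and $Z_t(X)$ lie in the same cell with probability at most $e^{-\eta p}\le\Lambda^{-3}$. With probability at least $1-1/\Lambda$, no cell is visited twice during the $\Lambda$ steps.

Define $e_t=s_t\omega_i$ if $Z_t(X)$ lies in a cell $\mathcal C_i$ which contains no $Z_s(X)$ with $t_0<s<t$. Otherwise let $e_t$ be a new independent fair sign. Condition on the whole sequence $(U_s)$. The signs $e_{t_0+1},\ldots,e_{t-1}$ determine the path up to time $t-1$, and they reveal $\omega_i$ only for the cells visited before time $t$. Thus $e_t$ is conditionally fair. The $e_t$ are therefore independent fair signs, independent of $(U_s)$. Let $Y$ be equal to $X$ up to time $t_0$, and afterwards let
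\[
Y_t=F_*(\bY_{t-1},U_t)+\eps\,e_t\,\psi(Z_t(Y))\,v(U_t).
\]
The law of $Y$ does not depend on $(s_t)$. If no cell is visited twice, induction on $t$ shows that $X=Y$. We have proved that
\begin{equation}\label{fresh}
\PP\Big(X_t=Y_t\ \text{ and }\ s_t\psi_\omega(Z_t(X))=e_t\psi(Z_t(Y))\ \text{ for all }t_0<t\le t_0+\Lambda\Big)\ge1-\frac1\Lambda .
\end{equation}

\medskip
\noindent{\bf Step 4: proof of (i).} Take $F_*(x,u)=Au/2$, which satisfies Assumption R, and $v=1$. Put $\Lambda=L_n$, $t_0=n-L_n$ and $s_t=1$. Let $\overline F(x)$ be the quantile function of the equal mixture of the two laws $F_*(x)\pm\eps\psi(x_1,\ldots,x_p)$. These are two of the $F_\omega(x)$. By the convexity of $W$ and the linearity of moments under mixing, $\overline F$ belongs to $\cF$ and satisfies (\ref{anti}), and $W(\overline F(x),F_*(x))\le\eps\eta$. So its stationary solution satisfies (\ref{near}). The distance $W$ dominates the difference of the means, and (\ref{active}) gives, for every $\omega$,
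\[
d(\overline F,F_\omega)\ge\eps\,\E\,\psi\big(Z_0(X^{\overline F})\big)\ge\eps\eta/20\ge c_1(\log L_n)^{-\ell}.
\]
In Step 3, use the model $\overline F$ up to time $t_0$. For each $\omega$ the process $X$ belongs to the alternative. The process $Y$ has the law of $X^{\overline F}$, which belongs to $\Hn$. By (\ref{fresh}), the average of the alternatives over $\omega$ is within $1/L_n$ of this law in total variation. Every test thus has risk at least $1-1/L_n$.

\medskip
\noindent{\bf Step 5: proof of (ii).} Put $t_0=-\lceil n^{2/(\ell-1)}\rceil$ and $\Lambda=n+1-t_0$, so that $p\asymp\log n$ and $F_\omega\in\mathcal N_n$ for large $n$. Use the model $F_*$ up to time $t_0$. If $s_t=1$ for all $t$, then $X$ belongs to $\Hn$ for each $\omega$. If $s_t$ passes from $1$ to $-1$ just after time $\lfloor n/2\rfloor$, the model changes from $F_\omega$ to $F_{-\omega}$. By (\ref{active}),
\[
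d(F_\omega,F_{-\omega})=2\eps\|v\|_1\,\E\,\psi\big(Z_0(X^{F_\omega})\big)\ge\eps\eta\|v\|_1/10\ge c_2(\log n)^{-\ell}.
\]
By (\ref{fresh}), both averages over $\omega$ are within $1/n$ of the law of $Y$ in total variation. Every test has risk at least $1-2/n$.

Suppose now that the innovations are Gaussian. Fix $\omega$ and one of the two sequences $(s_t)$. For two Gaussian laws whose variances are bounded away from zero, the total variation distance is at most $CW$. Couple the observations one after the other. By (\ref{lip}), the laws of $(X_1,\ldots,X_n)$ started from two pasts $x$ and $x'$ are within $Cn\sum_ii^{-\ell}|x_i-x'_i|$ in total variation. Take $x=\bX_0$ and $x'=\bX^{F_\omega}_0$. By Lemma \ref{forget}, $\E|x_i-x'_i|\le C|t_0|^{1-\ell}$ for $i\le|t_0|/2$, and $\E|x_i-x'_i|\le2B$ for all $i$. So replacing our past by the stationary one moves the law of the sample by at most
\begin{equation}\label{stat}
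Cn|t_0|^{1-\ell}\le C/n
\end{equation}
in total variation. The conclusion is unchanged. \qed

\subsection{Proof of Theorem \ref{forecast}}

(i) Let $H$ be given by Theorem \ref{dict}, and put $\delta=\|\widehat\mu_{m,0}-\mu_{m,F}\|_\infty$. By the definition of $\widehat F_n$ and the first bound in (\ref{means}),
\[
\mu_{m,F}(\widehat F_n,H)\le\max_{H'}|\widehat\mu_{m,0}(\widehat F_n,H')|+\delta\le\max_{H'}|\widehat\mu_{m,0}(H,H')|+\delta\le\eps_m+2\delta .
\]
The second bound in (\ref{means}) then gives $d(F,\widehat F_n)\le3\eps_m+2\delta+4/T$. Lemma \ref{block} gives $\E\delta\le Cm^{-\kappa}$, so $\E\,d(F,\widehat F_n)\le C(\log n)^{-\ell}$.

Let $\widetilde X$ be the stationary solution of $F$ driven by $U_t$ for $t>m$ and by new independent uniform variables for $t\le m$. It is independent of $\widehat F_n$, so
\[
\E\,W\big(\widehat F_n(\widetilde\bX_n),F(\widetilde\bX_n)\big)=\E\,d(F,\widehat F_n).
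\]
Condition on both processes up to time $m$, which fixes $\widehat F_n$. By Lemma \ref{forget}, for all $3n/4\le t\le n$ the conditional mean of $|X_t-\widetilde X_t|$ is at most
\[
C\sum_{s\le m}(n/4+m-s)^{-\ell}|X_s-\widetilde X_s| ,
\]
a variable whose expectation is $O(n^{1-\ell})$. The coefficients of $\widehat F_n$ have sum at most one and vanish beyond lag $N\le n/4$. Those of $F$ have sum at most one, and sum $O(n^{1-\ell})$ beyond lag $n/4$. Replacing $\widetilde\bX_n$ by $\bX_n$ therefore changes the expected distance by $O(n^{1-\ell})$. This proves (i).

\medskip
(ii) Use the process of Step 5 above with $s_t=1$ for all $t$. Put $\bX^\circ_n=(X_n,\ldots,X_1,0,0,\ldots)$, and define $\bY^\circ_n$ likewise. Since $\E\,W(F_\omega(\bX_n),F_\omega(\bX^\circ_n))\le Cn^{1-\ell}$, it is enough to bound from below
\[
\mathcal R=\E\min\big\{1,\ W\big(\widetilde q,F_\omega(\bX^\circ_n)\big)\big\},
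\]
where the expectation includes the average over $\omega$. Relation (\ref{fresh}) covers the time $n+1$, and $p\le n$ for large $n$. Hence
\[
\mathcal R\ge\E\min\Big\{1,\ W\Big(\widetilde q(Y_1,\ldots,Y_n),\ F_*(\bY^\circ_n)+\eps\,e_{n+1}\,\psi(Z_{n+1}(Y))\,v\Big)\Big\}-\frac1n .
\]
The sign $e_{n+1}$ is fair and independent of $\bY_n$. The two targets which correspond to its values are at distance $2\eps\|v\|_1\psi(Z_{n+1}(Y))$, which is at most one for large $n$. The process $Y$ satisfies (\ref{near}). By the triangle inequality and (\ref{active}),
\[
\mathcal R\ge\eps\|v\|_1\,\E\,\psi(Z_{n+1}(Y))-\frac1n\ge\frac{\eps\eta\|v\|_1}{20}-\frac1n ,
\]
which is of order $(\log n)^{-\ell}$. For each $\omega$, the loss in $\mathcal R$ is a function of the sample bounded by one. In the Gaussian case, (\ref{stat}) therefore shows that $\mathcal R$ changes by $O(1/n)$ when the past is replaced by the stationary one. \qed

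\end{document}
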